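# Secure distributed filtering for arbitrarily unstable dynamics with one consensus step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed filtering for a linear time-invariant plant with bounded noise, when an attacker can rewrite the observations, but not the messages or computations, of $s$ agents. We propose a recursive filter in which anonymous agents saturate the information gained from each observation, exchange one positive definite matrix per time step, and take a geometric mean. For a fixed compromised set and any uniformly jointly connected network with doubly stochastic weights, the filter can be tuned to have bounded error if and only if the plant is $2s$-sparse detectable. This is also the limit for centralized estimators. The instability of the plant is unrestricted, and the tuning uses neither the graph nor a bound on the initial error. Messages are real matrices whose order is bounded in terms of $s$ and the state dimension $n$. Order $n+1$ suffices when every unstable eigenvalue has geometric multiplicity one. Under one-step $2s$-sparse observability, the compromised set may also change at every step. The error bounds are not claimed to be tight.

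## I. Introduction

A sensor network that monitors an unstable plant faces two competing demands. It has to pool many observations so that false ones can be outvoted. It also has to act quickly, because errors grow exponentially while information travels.

For a centralized estimator the limit is known. Bounded error against a fixed set of $s$ compromised sensors is achievable exactly when the plant is $2s$-sparse detectable [1], although state reconstruction is NP-hard in general [2]. Agents with identifiers can imitate this estimator by relaying every observation to everyone, with storage that grows with the number $N$ of agents. The question is whether a consensus filter can reach the same limit.

He, Ren, Sandberg and Johansson [3] combined saturated innovations, used for static parameters in [4], with $L$ consensus steps per sample. Their filter needs only a connected graph. Its guarantee requires a known initial error bound, an $L$ that grows with the instability and the mixing time, and the condition

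$$\lambda_0:=\min_{|\Gamma|\le s}\lambda_{\min}\Big(\sum_{i\notin\Gamma}C_i^TC_i\Big)>s$$

on the normalized observation matrices. The journal version [5] makes precise that this condition gives feasibility for $\|A\|$ in some interval $[1,1+\epsilon)$.

Other designs use repeated communication between samples [6], continuous-time coupling [7], or dynamic average consensus with a condition linking the plant to the graph spectrum [8]. Byzantine-resilient observers [9] withstand a stronger attacker but need highly redundant graphs. Even without attacks, discrete-time designs trade observability, communication and connectivity against one another [10].

This paper makes three contributions.

1. We give a time-invariant filter with one consensus step per sample. Its error is bounded, from every initial condition and at every level of instability, under a local condition comparing normal and compromised observations (Theorem 1).
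2. For fixed attacks on uniformly jointly connected networks with doubly stochastic weights, the condition can be met exactly when the plant is $2s$-sparse detectable (Theorem 2). For moving attacks, one-step $2s$-sparse observability suffices. In [3], [5] that property is only necessary for $\lambda_0>s$, apart from the case of orthogonal sensors.
3. On periodic lattices with redundant cells and an attack budget in each cell, a constant fraction of compromised agents is tolerated with an error bound independent of $N$ (Corollary 1).

The main idea is to average in a space on which the plant acts by isometries. There, exponential instability becomes a bounded drift, which a saturated correction can overcome.

Several ingredients are borrowed. Encoding a mean and covariance as one matrix is due to [11], and Riemannian analysis of Kalman filters to [12]. Averaging in nonpositive curvature follows [13] and was used for gossip in [14]. Our degree-one condition is of the kind found in robust subspace recovery [15], where tensor lifting has also been used [16]. Lemma 1 adapts Green's hyperplane restriction argument [17] to weighted, nongeneric subspaces. Lemma 5 is an inequality of Brascamp–Lieb type [18].

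Section II formulates the problem, Section III presents the filter, and Section IV analyzes it. Section V gives examples and Section VI concludes.

## II. Problem Formulation

### A. Notations

Vectors and matrices carry the Euclidean and induced norms. Quadratic forms are identified with symmetric matrices and ordered by $\preceq$. For $Z\succeq0$, let $\Lambda(Z)$ be the sum of the logarithms of the eigenvalues of $Z$ that exceed $1$. For $P,Q\succ0$ and $\tau\in[0,1]$, put

$$d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F,\qquad P\#_\tau Q=P^{1/2}(P^{-1/2}QP^{-1/2})^\tau P^{1/2}.$$

**Proposition 1** ([13], [19], [20]). The function $d$ is a metric invariant under congruences, $\tau\mapsto P\#_\tau Q$ is a constant-speed geodesic, and for all $Z\succ0$,

$$d(P\#_\tau Q,Z)^2\le(1-\tau)d(P,Z)^2+\tau d(Q,Z)^2-\tau(1-\tau)d(P,Q)^2. \tag{1}$$

The mean is monotone in both arguments, and $(cP)\#_\tau(c'Q)=c^{1-\tau}c'^{\,\tau}(P\#_\tau Q)$. If $H$ has full row rank, then $H(P\#_\tau Q)H^T\preceq(HPH^T)\#_\tau(HQH^T)$, with equality when $H$ is invertible.

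Given $Z_1,\dots,Z_p\succ0$ and positive weights $\xi_j$ summing to one, let $\Xi_j=\xi_1+\dots+\xi_j$. Set $S_1=Z_1$ and $S_j=S_{j-1}\#_{\xi_j/\Xi_j}Z_j$. We call $S_p$ the *geometric mean*. It depends on the order of the list, and any order may be used.

### B. Graph preliminaries

Communication at time $t$ is described by a row-stochastic matrix $W(t)$. For $j\ne i$, $W_{ij}(t)>0$ means that agent $i$ receives the message of agent $j$.

**Assumption 1.** Each $W(t)$ is doubly stochastic with positive diagonal, and the positive entries are uniformly bounded away from zero. For some $T_0$, the union of the graphs over any $T_0$ consecutive steps is strongly connected.

A fixed connected undirected graph with Metropolis weights is an example.

**Proposition 2** ([21]). Under Assumption 1, the entries of $W(t)W(t-1)\cdots W(t-r)$ converge to $1/N$ geometrically in $r$, uniformly in $t$.

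### C. System model

The plant and the observations are

$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t)+a_i(t),\quad i=1,\dots,N,$$

where $x(t)\in\mathbb R^n$ and $a_i(t)$ is the attack signal. Observations may be vectors. An eigenvalue is *unstable* if its modulus is at least one. We suppose that $A$ has such an eigenvalue, since otherwise the zero estimate has bounded error.

**Assumption 2.** $\|C_i\|\le1$, $\|w(t)\|\le b$ and $\|v_i(t)\|\le b$, for a known $b>0$.

### D. Attack model

The signal $a_i(t)$ is arbitrary for $i$ in an unknown set $\mathcal A(t)$. It is zero for the other agents, which we call *normal*. In a *moving $s$-attack*, $|\mathcal A(t)|\le s$ for all $t$. In a *fixed $s$-attack*, the set is also constant. The attacker knows everything. As in [3], all agents compute and communicate correctly.

**Definition 1.** Let $\kappa_1$ be the minimum of $|\{i:C_iu\ne0\}|$ over nonzero $u\in\mathbb R^n$. Let $\kappa_e$ be the same minimum over complex eigenvectors $u$ of $A$ with unstable eigenvalues. The plant is *one-step $2s$-sparse observable* if $\kappa_1>2s$, and *$2s$-sparse detectable* if $\kappa_e>2s$.

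By the Hautus test, the second property says that the plant stays detectable after any $2s$ sensors are removed.

### E. Problems of interest

Let $\hat x_i(t)$ be the estimate of agent $i$ and $e_i(t)=\hat x_i(t)-x(t)$. A filter is *secure* against a class of attacks if $\limsup_t\max_i\|e_i(t)\|\le Kb$, with $K$ independent of the initial conditions, the noise and the attack.

We seek a time-invariant secure filter that uses no identifiers and one message per agent per step. We also ask exactly which plants admit one.

## III. Secure Distributed Filter: SGCF

Here and in Theorem 1, $A$ is invertible and $a:=\max\{\|A\|,\|A^{-1}\|\}\ge1$. Theorem 2 removes this restriction.

Fix a degree $k\ge1$. Let $\mathcal P$ be the space of real polynomials in $z\in\mathbb R^n$ of degree at most $k$. It has dimension $m=\binom{n+k}{n}$. For $g=\sum_\alpha g_\alpha z^\alpha\in\mathcal P$, define

$$\|g\|^2=\sum_\alpha\frac{\alpha!\,(k-|\alpha|)!}{k!}\,g_\alpha^2,\qquad Q_{x,\rho}(g)=\|g(x+\rho\,\cdot)\|^2 .$$

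The form $Q_{x,\rho}$ measures the size of $g$ on the ball with center $x$ and radius $\rho$.

Agent $i$ stores a positive definite quadratic form $P_i(t)$ on $\mathcal P$. A small value at $g$ expresses confidence that $g(x(t))$ is small. The parameters are a saturation level $\beta>0$ and a forgetting rate $\theta\in(0,1)$.

**Algorithm 1: Secure Geometric Consensus Filter (SGCF).** Start from any $P_i(0)\succ0$. At each time $t\ge1$, agent $i$ performs four steps.

1. **Prediction.** Set $P_i^-(g)=e^{\theta\beta}P_i(t-1)(g\circ A)$.

2. **Update.** With $h(z)=(C_iz-y_i(t))/b$, set
$$\tilde P_i(g)=\min_q\Big\{P_i^-(g-h^Tq)+e^{-\beta}P_i^-(h^Tq)+\sum_lP_i^-(q_l)\Big\}, \tag{2}$$
where $q$ ranges over vectors of polynomials of degree at most $k-1$.

3. **Consensus.** Broadcast $\tilde P_i$. Let $\bar P_i$ be the geometric mean of the $\tilde P_j$ with weights $W_{ij}(t)$.

4. **Output.** For $l=1,\dots,n$, let the $l$th coordinate of $\hat x_i(t)$ be a minimizer of $\zeta\mapsto\bar P_i((z_l-\zeta)^k)$, and let $\pi_l$ be the minimum. Set
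$$\rho_i(t)=b+\Big(\sum_l\pi_l^{1/k}\Big)^{1/2},\qquad P_i(t)=\big(\bar P_i^{-1}+Q_{\hat x_i(t),\rho_i(t)}^{-1}\big)^{-1}.$$

Step 2 is a linear least-squares computation, and step 4 minimizes $n$ univariate polynomials. No subsets of sensors are searched.

Taking $q=0$ in (2), and applying Cauchy–Schwarz to $g=(g-h^Tq)+h^Tq$, gives

$$(1+e^\beta)^{-1}P_i^-\preceq\tilde P_i\preceq P_i^- \tag{3}$$

for every value of $y_i(t)$. This is the saturation: one observation changes the form by at most a fixed factor.

**Remark 1.** For $k=1$, the form $\bar P_i$ is a multiple of $\left[\begin{smallmatrix}\Sigma+\hat x_i\hat x_i^T&\hat x_i\\ \hat x_i^T&1\end{smallmatrix}\right]$ for some $\Sigma\succ0$. For a scalar observation, identifying $h$ with its coefficient vector turns (2) into the Kalman-type update

$$\tilde P_i=P_i^--\frac{P_i^-hh^TP_i^-}{(1+e^{-\beta})h^TP_i^-h+P_i^-(1)} .$$

## IV. Performance Analysis

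### A. Boundedness of estimation error

Let $\mathcal H\subset\mathcal P$ be the space of homogeneous polynomials of degree $k$. For a matrix $D$ with $n$ columns, let $U(D)\subset\mathcal H$ consist of the polynomials $(Dz)^Tq$, where the entries of $q$ are homogeneous of degree $k-1$. For a proper subspace $Y\subset\mathcal H$, put

$$\nu(D,Y)=\frac{\dim((U(D)+Y)/Y)}{\dim(\mathcal H/Y)}\in[0,1].$$

For $k=1$, this is $\dim(DF)/\dim F$ with $F=Y^\perp$.

Given a window length $T$, an agent $i$ and a time $t\ge T$, define

$$\omega_{rj}=\tfrac1T\,[W(t)W(t-1)\cdots W(t-r)]_{ij},\qquad 0\le r<T .$$

These weights sum to one and measure the influence of $y_j(t-r)$ on agent $i$.

**Theorem 1.** Let $A$ be invertible, let Assumption 2 hold, and let the $W(t)$ be row-stochastic. Suppose there are $T$ and $0\le\varepsilon<\sigma$ such that, for all $i$, all $t\ge T$ and all proper subspaces $Y\subset\mathcal H$,

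$$\sum_r\sum_{j\in\mathcal A(t-r)}\omega_{rj}\le\varepsilon,\qquad \sum_r\sum_{j\notin\mathcal A(t-r)}\omega_{rj}\,\nu(C_jA^{-r},Y)\ge\sigma. \tag{4}$$

Put $\mu=(\sigma-\varepsilon)/3$ and $\delta=2k\sqrt m\log(8a)$, and choose

$$\theta=\varepsilon+\mu,\qquad\beta\ge2\delta/\mu. \tag{5}$$

Then the SGCF satisfies

$$\|e_i(t)\|\le Kb+K_0\,2^{-t/T_1}\qquad\text{for all } i \text{ and } t\ge1 .$$

The constants $K$ and $T_1$ depend only on $A$, the set of distinct matrices $C_j$, and $k,T,\varepsilon,\sigma,\beta$. The constant $K_0$ depends also on $b$ and the initial conditions.

**Remark 2.** The instability enters (5) only through $\log a$. The window $T$ does not enter (5) at all. Slow mixing therefore affects the error bound but not the tuning.

### B. Feasibility of condition (4)

The next theorem uses two preprocessing steps, specified in its proof. The stable modes are discarded, and under fixed attacks each agent stacks its last $n$ observations.

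**Theorem 2.** Let Assumptions 1 and 2 hold, with $A$ not necessarily invertible.

(a) A filter secure against fixed $s$-attacks exists if and only if the plant is $2s$-sparse detectable. In that case, the SGCF with suitable $\theta,\beta$ is secure for every degree

$$k>\frac{s(n-1)}{\kappa_e-2s}.$$

If, in addition, every unstable eigenvalue has geometric multiplicity one, then $k=1$ suffices.

(b) If the plant is one-step $2s$-sparse observable, the SGCF with suitable $\theta,\beta$ is secure against moving $s$-attacks for every $k>s(n-1)/(\kappa_1-2s)$. If $\lambda_0>s$, then $k=1$ suffices.

In each case the tuning depends only on $A,b,N,s,k$ and the relevant index $\kappa_e$, $\kappa_1$ or $\lambda_0$.

**Remark 3.** In (a), the degree $k=s(n-1)+1$ always suffices. If $\kappa_e\ge3s>0$, then $k=n$ suffices, and the message size depends on $n$ alone. The order $m$ can be exponential in $n$, which is consistent with the hardness result of [2].

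Because (4) is local, it also gives bounds that do not deteriorate as the network grows.

**Corollary 1.** Let Assumption 2 hold. Place the agents on a two-dimensional discrete torus tiled by $L_0\times L_0$ cells, and let $W$ be the tensor product of two nearest-neighbor kernels $(\frac14,\frac12,\frac14)$. Suppose every cell carries the same one-step $2s$-sparse observable list of sensors, and at each time at most $s$ agents *in each cell* are compromised. Then the SGCF is secure, with parameters and a constant $K$ independent of the number of cells.

The link between sparse observability and (4) is the following lemma.

**Lemma 1.** Let finitely many matrices $D_\alpha$ with $n$ columns have weights $\omega_\alpha\ge0$. Suppose that $\sum_{\alpha:D_\alpha u\ne0}\omega_\alpha\ge\kappa$ for all nonzero $u\in\mathbb R^n$. Then, for every proper subspace $Y\subset\mathcal H$,

$$\sum_\alpha\omega_\alpha\,\nu(D_\alpha,Y)\ge\frac{k}{k+n-1}\,\kappa .$$

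For large $k$, condition (4) thus holds whenever every direction receives more normal weight than the total compromised weight, by a uniform margin.

### C. Proof of Theorem 1

We first show that the filter never becomes overconfident, so that the error is at most a constant times $\rho_i(t)$ (Lemma 4). We then bound a noise-free comparison system (Lemma 6) and use it to show that large radii contract (Lemma 7).

Below, $c$ denotes positive constants with the same dependence as $K$. We write $\chi_j(t)=1$ if $j\in\mathcal A(t)$ and $\chi_j(t)=0$ otherwise. Note that (4) forces $\sigma\le1$.

**Lemma 2.** For $g\in\mathcal P$, the following hold.

(a) $g(x)^2\le Q_{x,\rho}(g)$.

(b) If $\rho'\le\rho$, then $Q_{x',\rho'}\preceq(1+\|x-x'\|/\rho)^{2k}Q_{x,\rho}$.

(c) $Q_{x(t),b}(g\circ A)$ and $Q_{x(t+1),b}(g)$ differ by a factor of at most $(2a)^{2k}$. Also, $Q_{0,\rho}(g\circ A)\le a^{2k}Q_{0,\rho}(g)$.

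(d) For a normal agent, $Q_{x(t),b}(h^Tq)\le2k\sum_lQ_{x(t),b}(q_l)$.

*Proof.* The constant coefficient has weight one in the norm, which gives (a).

The norm $\|g\|$ is the Frobenius norm of the symmetric tensor $G$ with $g(z)=\langle G,(z,1)^{\otimes k}\rangle$. Hence, for any matrix $D$ and vector $u$,

$$\|g(D\cdot+u)\|\le(\max\{1,\|D\|\}+\|u\|)^k\|g\|.$$

This gives (b) and (c).

For (d), substitute $x(t)+bz$ for $z$. Then $h$ has coefficient matrix $[C_i,\,-v_i(t)/b]$, of squared norm at most $2$. The symmetric $(k-1)$-tensor of each $q_l$ has squared norm at most $k\|q_l\|^2$. The tensor of $h^Tq$ is the symmetrization of $\sum_lh_l\otimes q_l$, and symmetrization does not increase the norm. ∎

**Lemma 3.** The geometric mean $S$ of $Z_1,\dots,Z_p$ satisfies

$$d(S,I)^2+\tfrac14\Big(\sum_j\xi_j\,d(Z_j,S)\Big)^2\le\sum_j\xi_j\,d(Z_j,I)^2 .$$

*Proof.* For $j\ge2$, put $\eta_j=\Xi_{j-1}\xi_j/\Xi_j$ and $d_j=d(S_{j-1},Z_j)$. Multiplying (1) by $\Xi_j$ and summing over $j$ gives

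$$d(S,I)^2+\sum_j\eta_jd_j^2\le\sum_j\xi_jd(Z_j,I)^2.$$

By the triangle inequality, $\sum_{l\le j}\xi_ld(Z_l,S_j)$ increases by at most $2\eta_jd_j$ at stage $j$. Since $\sum_j\eta_j\le1$, Cauchy–Schwarz finishes the proof. ∎

**Lemma 4.** Let $\ell_i(t)$ be the least $\ell\ge0$ with $P_i(t)\succeq e^{-\ell}Q_{x(t),b}$. Then, for $t\ge1$,

$$\|e_i(t)\|\le e^{\ell_i(t)/(2k)}\rho_i(t). \tag{6}$$

There is a time $t_1\ge1$, independent of the noise and the attack, such that $\ell_i(t)\le T\beta$ for all $i$ and all $t\ge t_1$.

*Proof.* Write $Q=Q_{x(t),b}$. If $\bar P_i\succeq e^{-\ell}Q$, then Lemma 2(a) gives $e^{-\ell}(x_l(t)-\hat x_{i,l}(t))^{2k}\le\pi_l$. Hence $\|e_i(t)\|\le e^{\ell/(2k)}\rho_i(t)$. Since $\bar P_i\succeq P_i(t)$, this proves (6).

We now follow the lower bound through one step. Lemma 2(c) gives

$$P_j^-\succeq e^{\theta\beta-\ell_j(t-1)}(2a)^{-2k}Q.$$

For a normal agent, Lemma 2(d) and Cauchy–Schwarz give

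$$Q(g)\le(1+2k)\Big(Q(g-h^Tq)+\sum_lQ(q_l)\Big),$$

so the update loses at most a factor $1+2k\le3^k$. For a compromised agent, it loses at most $1+e^\beta\le3^ke^\beta$, by (3). Proposition 1 then yields $\bar P_i\succeq e^{-\bar\ell}Q$, where

$$\bar\ell=k\log(12a^2)+\max\Big\{0,\sum_jW_{ij}(t)\big(\ell_j(t-1)+\beta\chi_j(t)-\theta\beta\big)\Big\}.$$

By the first paragraph and Lemma 2(b), $Q\preceq4^ke^{\bar\ell}Q_{\hat x_i(t),\rho_i(t)}$. Hence $P_i(t)^{-1}\preceq5^ke^{\bar\ell}Q^{-1}$. As $k\log(60a^2)\le\delta$, we obtain

$$\ell_i(t)\le\delta+\max\Big\{0,\sum_jW_{ij}(t)\big(\ell_j(t-1)+\beta\chi_j(t)-\theta\beta\big)\Big\}. \tag{7}$$

Run (7) with equality for $T$ steps, starting at time $t$ from the common value $\max\{T\beta,\max_j\ell_j(t)\}$. The result dominates $\ell$. The truncation at zero is inactive during these steps, so the recursion is linear. The first inequality in (4), together with $\mu\beta\ge2\delta$, gives

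$$\max_i\ell_i(t+T)\le\max\{T\beta,\max_j\ell_j(t)\}-T\delta .$$

This holds for every $t\ge0$, and (7) bounds the first $T$ values in terms of the initial conditions. The claim follows. ∎

**Lemma 5.** Fix finitely many matrices $D_\alpha$ with $m_0$ columns. There is a constant $c_0$, depending only on these matrices, with the following property. If $\omega_\alpha\ge0$ and $\sigma\in[0,1]$ satisfy $\sum_\alpha\omega_\alpha\dim(D_\alpha F)\ge\sigma\dim F$ for all subspaces $F$, then

$$\sum_\alpha\omega_\alpha\Lambda(D_\alpha ZD_\alpha^T)\ge\sigma\Lambda(Z)-c_0\qquad\text{for all }Z\succ0 .$$

*Proof.* Let $\mathsf n(Z,\lambda)$ count the eigenvalues of $Z$ above $\lambda$, so that $\Lambda(Z)=\int_1^\infty\mathsf n(Z,\lambda)\,d\lambda/\lambda$. Let $\Pi_F$ be the orthogonal projection onto $F$.

Every subspace $F_0$ has a neighborhood in its Grassmannian, and a number $\eta>0$, such that $\mathsf n(D_\alpha\Pi_FD_\alpha^T,\eta)\ge\dim(D_\alpha F_0)$ for all $\alpha$ and all $F$ in the neighborhood. By compactness, a single $\eta\in(0,1]$, independent of the weights, satisfies

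$$\sum_\alpha\omega_\alpha\,\mathsf n(D_\alpha\Pi_FD_\alpha^T,\eta)\ge\sigma\dim F\qquad\text{for all }F .$$

Let $F$ be spanned by the eigenvectors of $Z$ with eigenvalues above $\lambda/\eta$. Then $Z\succeq(\lambda/\eta)\Pi_F$, so

$$\sum_\alpha\omega_\alpha\mathsf n(D_\alpha ZD_\alpha^T,\lambda)\ge\sigma\,\mathsf n(\eta Z,\lambda).$$

Integration proves the claim with $c_0=m_0\log(1/\eta)$. ∎

**The comparison system.** Identify $\mathcal H$ with $\mathbb R^{m_0}$, $m_0\le m$, by an orthonormal basis. Let $B^T$ be the matrix of $g\mapsto g\circ A$. Then $\|B^{\pm1}\|\le a^k$, so $d(BB^T,I)\le\delta$.

Let the rows of $H_j$ be an orthonormal basis of $U(C_j)$. The rows of $H_jB^{-r}$ span $U(C_jA^{-r})$. Therefore, for $F\neq0$,

$$\dim(H_jB^{-r}F)=\nu(C_jA^{-r},F^\perp)\dim F. \tag{8}$$

Put $\theta'=\theta+\mu=\sigma-\mu$. Fix $t_0\ge0$ and set $Z_j(t_0)=I$. For $t>t_0$, define

$$X_j(t)=BZ_j(t-1)B^T,\qquad Z_j^-=e^{\theta'\beta}X_j(t),$$

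$$\tilde Z_j(t)=Z_j^--(1-e^{-\beta})Z_j^-G^T(GZ_j^-G^T)^{-1}GZ_j^-. \tag{9}$$

For a normal agent, $G$ has rows $u^TH_j$, where $u$ runs over orthonormal eigenvectors of $H_jZ_j^-H_j^T$ with eigenvalues above $1$. For a compromised agent, $G$ is empty. An empty $G$ means that $\tilde Z_j(t)=Z_j^-$. Finally, $Z_i(t)$ is the geometric mean of the $\tilde Z_j(t)$, with the weights and order used by the filter.

**Lemma 6.** There is a constant $R$, with the same dependence as $K$, such that $d(Z_i(t),I)\le R$ for all $i$ and all $t\ge t_0$.

*Proof.* **Step 1: one update.** Let $S=S_\tau$ be the right side of (9) with $\tau$ in place of $\beta$. Then $GS=e^{-\tau}GZ_j^-$, and

$$\dot S=-S^{1/2}OO^TS^{1/2},\qquad O=S^{1/2}G^T(GSG^T)^{-1/2}.$$

Here $O^TO=I$. Since $GG^T=I$, also $O^TS^{-1}O=(GSG^T)^{-1}$. Jensen's inequality, applied along each eigenvector of $O^TS^{-1}O$, gives

$$\frac{d}{d\tau}d(S,I)^2=2\operatorname{tr}\big(O^T\log(S^{-1})O\big)\le-2\log\det(GSG^T)\le-2\log\det(GZ_j^-G^T)+2m\tau .$$

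Write $X=X_j(t)$. We have three further inequalities:

$$\log\det(GZ_j^-G^T)\ge(1-\chi_j(t))\,\Lambda(H_jXH_j^T),$$

$$d(Z_j^-,I)^2\le d(X,I)^2+2\theta'\beta\log\det X+m\beta^2,$$

$$d(X,I)^2\le d(Z_j(t-1),I)^2+2\delta\,d(X,I).$$

The first follows from the choice of $G$, and the second from expanding the square. The third follows from $d(X,I)\le d(Z_j(t-1),I)+\delta$, which holds because congruence by $B$ is an isometry.

Integrating over $\tau\in[0,\beta]$ and using $2\delta\le\mu\beta$, we get

$$d(\tilde Z_j(t),I)^2\le d(Z_j(t-1),I)^2-2\beta f_{j,t}(X_j(t))+2m\beta^2, \tag{10}$$

where

$$f_{j,t}(X)=(1-\chi_j(t))\Lambda(H_jXH_j^T)-\theta'\log\det X-\tfrac\mu2d(X,I).$$

Since $X'\preceq e^{d(X,X')}X$ for all $X,X'\succ0$, each $f_{j,t}$ is $3m$-Lipschitz with respect to $d$.

**Step 2: one window.** Fix $i$ and $t\ge t_0+T$. Write $Z=Z_i(t)$ and $\bar d(t)=\max_jd(Z_j(t),I)$.

Define a random walk by $J_{-1}=i$, drawing $J_r$ from row $J_{r-1}$ of $W(t-r)$ for $0\le r<T$. Then $\Pr(J_r=j)=T\omega_{rj}$. Let

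$$\Delta=\sum_r\mathbb E\,d\big(\tilde Z_{J_r}(t-r),Z_{J_{r-1}}(t-r)\big).$$

Apply Lemma 3 and (10) at each step of the walk and sum. With Jensen's and the Cauchy–Schwarz inequalities, this gives

$$d(Z,I)^2+\frac{\Delta^2}{4T}\le\bar d(t-T)^2-2\beta\sum_r\mathbb E\,f_{J_r,t-r}\big(X_{J_r}(t-r)\big)+c. \tag{11}$$

Let $Z^{(r)}=B^{-r}Z(B^{-r})^T$. Along the walk, $X_{J_r}(t-r)$ is carried to $Z$ by three kinds of moves:

- updates $X_j\to\tilde Z_j$, each of length at most $2\sqrt m\,\beta$;
- consensus moves, of total expected length at most $\Delta$;
- $r$ congruences by $B$, which are isometries.

Hence $\mathbb E\,d(X_{J_r}(t-r),Z^{(r)})\le\Delta+c$. We may therefore replace $X_{J_r}(t-r)$ by $Z^{(r)}$ in (11) at a cost of $c\Delta+c$. The term $\Delta^2/(4T)$ absorbs $c\Delta$, up to a constant.

The quantities $\log\det Z^{(r)}$ and $d(Z^{(r)},I)$ differ from $\log\det Z$ and $d(Z,I)$ by at most $c$. By (4), (8) and Lemma 5,

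$$\sum_r\mathbb E\,f_{J_r,t-r}(Z^{(r)})\ge T\big(\sigma\Lambda(Z)-\theta'\log\det Z-\tfrac\mu2d(Z,I)\big)-c .$$

Moreover, since $\theta'\ge\mu$,

$$\sigma\Lambda(Z)-\theta'\log\det Z=\mu\Lambda(Z)+\theta'\Lambda(Z^{-1})\ge\mu\,d(Z,I).$$

We conclude that

$$d(Z,I)^2+\beta\mu T\,d(Z,I)\le\bar d(t-T)^2+c .$$

Thus $\bar d(t)\le\max\{\bar d(t-T),c\}$. During the first $T$ steps, $\bar d$ grows by at most $\delta+2\sqrt m\,\beta$ per step. This proves the lemma. ∎

**Lemma 7.** Let $\rho(t)=\max_i\rho_i(t)$. There are constants $T_1$ and $c_1$ such that, for every $t_0\ge t_1$ and $\rho=\max\{\rho(t_0),c_1b\}$,

$$\rho(t_0+T_1)\le\rho/2,\qquad\rho(t)\le c\rho\quad\text{for }t_0\le t\le t_0+T_1 .$$

*Proof.* Put $M=4^ke^{T\beta}$ and $c_2=\sqrt n\,(Me^R)^{1/(2k)}$. Choose $T_1$ with $c_22^{-T_1}\le1/4$, and consider times $t\in[t_0,t_0+T_1]$.

All four steps of the filter commute with translation by the trajectory $A^{t-t_0}x(t_0)$. We may therefore assume that $x(t_0)=0$. Normal observations then satisfy $\|y_j(t)\|\le cb$ on this interval.

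By Lemmas 4 and 2(b),

$$P_j(t_0)\preceq Q_{\hat x_j(t_0),\rho_j(t_0)}\preceq MQ_{0,\rho}.$$

Steps 2–4 preserve any common upper bound on the forms, so Lemma 2(c) gives $P_j^-\preceq cQ_{0,\rho}$ throughout the interval. In particular,

$$P_j^-(g)\le c\rho^{2k-2}\|g\|^2\quad\text{for homogeneous }g\text{ of degree }k-1. \tag{12}$$

Set $\gamma_t=M\rho^{2k}(4e^{-\mu\beta})^{t-t_0}$. We claim that, if $c_1$ is large enough,

$$P_i(t)|_{\mathcal H}\preceq\gamma_tZ_i(t). \tag{13}$$

This holds at $t_0$. Suppose it holds at $t-1$. Then $P_j^-|_{\mathcal H}\preceq\frac14\gamma_tZ_j^-$. For a compromised agent, (3) immediately gives $\tilde P_j|_{\mathcal H}\preceq\gamma_t\tilde Z_j(t)$.

For a normal agent, split $g\in\mathcal H$ as $g'+g''$, with $g''\in U(C_j)$ and $g'$ orthogonal to $U(C_j)$ in the inner product $Z_j^-$. The rows of $G$ lie in $U(C_j)$, so (9) implies

$$\tilde Z_j(t)(g)\ge Z_j^-(g')+e^{-\beta}Z_j^-(g'').$$

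Using a fixed right inverse, write $g''=(C_jz)^Tq$ with $q$ homogeneous of degree $k-1$ and $\sum_l\|q_l\|^2\le c\|g''\|^2$. By Lemma 6 and the last display, $\|g''\|^2\le c\,\tilde Z_j(t)(g)$.

Insert $bq$ in (2). Since $h^T(bq)=g''-y_j^Tq$, inequality (12) gives

$$\begin{aligned}\tilde P_j(g)&\le2P_j^-(g')+2e^{-\beta}P_j^-(g'')+4P_j^-(y_j^Tq)+b^2\sum_lP_j^-(q_l)\\&\le\big(\tfrac12\gamma_t+c\,b^2\rho^{2k-2}\big)\,\tilde Z_j(t)(g).\end{aligned}$$

No constant so far depends on $c_1$. As $\rho\ge c_1b$, we can fix $c_1\ge4$ so that the bracket is at most $\gamma_t$ on the whole interval.

Thus $\tilde P_j|_{\mathcal H}\preceq\gamma_t\tilde Z_j(t)$ for every $j$. The restriction and monotonicity properties in Proposition 1 give $\bar P_i|_{\mathcal H}\preceq\gamma_tZ_i(t)$. Since $P_i(t)\preceq\bar P_i$, this proves (13).

For $t>t_0$, taking $\zeta=0$ in step 4 now gives $\pi_l\le\bar P_i(z_l^k)\le\gamma_te^R$. By (5), $4e^{-\mu\beta}\le4^{-k}$. Hence

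$$\rho(t)\le b+c_22^{-(t-t_0)}\rho,$$

which proves both claims. ∎

*Proof of Theorem 1.* Iterating Lemma 7 gives

$$\rho(t)\le c\big(b+2^{-(t-t_1)/T_1}\rho(t_1)\big)\qquad\text{for }t\ge t_1.$$

At these times, Lemma 4 gives $\|e_i(t)\|\le e^{T\beta/(2k)}\rho(t)$.

It remains to treat $t\le t_1$. By Lemma 2(c), a common upper bound on the forms $P_i$ and $\bar P_i$ by a multiple of $Q_{x(t),b}$ grows by at most a factor $e^{\theta\beta}(2a)^{2k}$ per step. Taking $\zeta=x_l(t)$ in step 4 bounds $\rho(t)$ for $t\le t_1$, independently of the noise and the attack. Inequalities (6) and (7) then bound the error at these times. ∎

### D. Proofs of the feasibility results

*Proof of Lemma 1.* Let $\mathcal R=\mathbb R[z_1,\dots,z_n]$, and let $\mathcal I_\alpha$ be the ideal generated by the entries of $D_\alpha z$. We prove by induction on $n+k$ that every graded $\mathcal R$-module $E$, finitely generated in degree zero, satisfies

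$$\sum_\alpha\omega_\alpha\dim(\mathcal I_\alpha E)_k\ge\frac{k\kappa}{k+n-1}\dim E_k. \tag{14}$$

The lemma is the case $E=\mathcal R/(Y)$.

Assume $\kappa>0$. Discard the zero matrices and scale the total weight to one, so that $\kappa\le1$. If $n=1$, then $(\mathcal I_\alpha E)_k=E_k$ and (14) holds.

Let $n\ge2$. Put $\phi_\alpha=\dim(\mathcal I_\alpha E)_k$ and $\phi=\sum_\alpha\omega_\alpha\phi_\alpha$. Since $\mathcal I_\alpha\mathcal I_\gamma E\subset\mathcal I_\alpha E\cap\mathcal I_\gamma E$,

$$\dim\big(\mathcal I_\gamma(E/\mathcal I_\alpha E)\big)_k+\dim(\mathcal I_\alpha\mathcal I_\gamma E)_k\le\phi_\gamma. \tag{15}$$

The quotient $E/\mathcal I_\alpha E$ is a module over the polynomial ring of $\ker D_\alpha$. That space has dimension at most $n-1$, and the restrictions of the $D_\gamma$ to it satisfy the hypothesis. By induction, the average over $\gamma$ of the first term in (15) is at least

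$$\frac{k\kappa}{k+n-2}(\dim E_k-\phi_\alpha).$$

If $\ker D_\alpha=0$, this expression is zero and the bound is trivial.

The module $\mathcal I_\gamma E$ is generated in degree one. Shifting its grading and using induction, the average over $\alpha$ of the second term in (15) is at least $\frac{(k-1)\kappa}{k+n-2}\phi_\gamma$. This bound is trivial for $k=1$.

Averaging (15) over both indices therefore gives

$$k\kappa(\dim E_k-\phi)+(k-1)\kappa\phi\le(k+n-2)\phi.$$

Hence $k\kappa\dim E_k\le(k+n-2+\kappa)\phi\le(k+n-1)\phi$, which is (14). ∎

*Proof of Theorem 2.* **Discarding stable modes.** Split the state into its unstable and stable spectral components. The stable component is eventually bounded by $b$ times a constant depending only on $A$. Estimate it by zero and treat its contribution to the observations as noise.

In an orthonormal basis of the unstable subspace, the dynamics are invertible, and $\kappa_e,\kappa_1,\lambda_0$ do not decrease. After $b$ is enlarged by a factor depending on $A$, Assumption 2 holds from some time on. Theorem 1 can be applied from that time, since it allows arbitrary initial forms. We may thus assume that all eigenvalues are unstable.

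**Reduction to counting.** Suppose that some $\sigma^*>s$ satisfies

$$\sum_{j\notin\Gamma}\nu(C_j,Y)\ge\sigma^*\qquad\text{for all }|\Gamma|\le s\text{ and all proper }Y\subset\mathcal H. \tag{16}$$

The same holds for the matrices $C_jA^{-r}$, because $\nu(C_jA^{-r},Y)=\nu(C_j,Y\circ A^r)$. By Proposition 2,

$$\sum_{r,j}\Big|\omega_{rj}-\frac1{NT}\Big|=O(1/T),$$

uniformly in $i$ and $t$. Fix any $\varepsilon,\sigma$ with $s/N<\varepsilon<\sigma<\sigma^*/N$. For large $T$, condition (4) then holds for every moving $s$-attack. The tuning (5) does not involve $T$. It therefore suffices to establish (16).

**Part (b).** Lemma 1 gives (16) with $\sigma^*=\frac{k}{k+n-1}(\kappa_1-s)$. This exceeds $s$ exactly when $k(\kappa_1-2s)>s(n-1)$.

For $k=1$, the bound $\|C_j\|\le1$ gives

$$\sum_{j\notin\Gamma}\dim(C_jF)\ge\sum_{j\notin\Gamma}\operatorname{tr}(C_j\Pi_FC_j^T)\ge\lambda_0\dim F,$$

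so we may take $\sigma^*=\lambda_0$.

**Part (a), sufficiency.** Each agent stacks $y_j(t),\dots,y_j(t-n+1)$. For a normal agent, the stack equals $\mathcal O_jx(t)$ plus bounded noise, where $\mathcal O_j$ stacks the matrices $C_jA^{-r}$, $0\le r<n$. Since the attack is fixed, at most $s$ stacks are compromised. Rescaling the stacks and enlarging $b$ restores Assumption 2.

By Cayley–Hamilton, $V_j=\ker\mathcal O_j$ is $A$-invariant. It is also contained in $\ker C_j$. For $u\ne0$, the intersection of all $V_j$ containing $u$ is a nonzero invariant subspace, so its complexification contains an eigenvector. Hence $\mathcal O_ju\ne0$ for at least $\kappa_e$ agents. Part (b) now applies to the stacked observations.

Suppose next that all eigenvalues have geometric multiplicity one. Complexify all subspaces, and list the eigenvalues $\lambda_1,\dots,\lambda_n$ with algebraic multiplicity. Put $A_0=I$ and $A_l=(A-\lambda_lI)A_{l-1}$, so that $A_n=0$. For a subspace $F$, define

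$$F_l=A_{l-1}(F\cap\ker A_l)\subset\ker(A-\lambda_lI).$$

By rank–nullity, $\sum_l\dim F_l=\dim F$. Invariance of $V_j$ gives $(F\cap V_j)_l\subset F_l\cap V_j$. Consequently,

$$\dim(\mathcal O_jF)\ge\sum_l\big(\dim F_l-\dim(F_l\cap V_j)\big).$$

Each nonzero $F_l$ is an eigenline, and it lies outside $V_j$ for at least $\kappa_e-s$ agents $j\notin\Gamma$. Summing over these agents proves (16) for the $\mathcal O_j$, with $k=1$ and $\sigma^*=\kappa_e-s>s$.

**Part (a), necessity.** This is the standard centralized argument; see [1]. Suppose an unstable eigenvector $u$ is seen by at most $2s$ sensors. Split these into sets $\Gamma_1,\Gamma_2$ of size at most $s$.

Admissible process noise can drive the state from zero along an unbounded trajectory $x'(t)$ in the span of $\operatorname{Re}u$ and $\operatorname{Im}u$. In one scenario, the state stays at zero and the sensors in $\Gamma_1$ report $C_ix'(t)$. In another, the state is $x'(t)$ and the sensors in $\Gamma_2$ report zero. The observations coincide, so no filter has bounded error in both. ∎

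*Proof of Corollary 1.* Discard the stable modes as above. Choose $k$ as in Theorem 2(b), so that (16) holds within each cell.

A row of $W^r$ is the projection onto the torus of a product of two binomial distributions. Its $\ell_1$ distance from a unit translate is $O(r^{-1/2})$, whatever the size of the torus. It is therefore within $O(L_0r^{-1/2})$ of a distribution that is constant on each cell.

For such a distribution, the compromised weight is at most $s/L_0^2$, and the weighted sum of $\nu$ over normal agents is at least $\sigma^*/L_0^2$. Averaging over $r$ proves (4), with $T,\varepsilon,\sigma$ independent of the number of cells. Theorem 1 applies. ∎

## V. Examples

The following examples are analytical.

**Strong instability.** Take $A=a>1$, $C_i=1$ and $N>2s>0$. Run the filter of [3], with saturation level $\beta_0$, from zero error and without noise. Let the attacker saturate its $s$ innovations upward. Consensus preserves the mean error $\bar e$, so

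$$\bar e(1)=\frac{s\beta_0}{N},\qquad\bar e(t+1)\ge a\,\bar e(t)-\frac{(N-2s)\beta_0}{N}.$$

If $a>(N-s)/s$, the error diverges for every $\beta_0>0$ and every number of consensus steps. By Theorem 2(b), the SGCF is secure for every $a$, with one message of three real numbers per step.

**The plant simulated in [3].** Here $N=100$ and $A=\left[\begin{smallmatrix}1.01&0.1\\0.1&1.1\end{smallmatrix}\right]$. The sensors are of the types $[1,0]$, $[0,1]$ and $[1,1]/\sqrt2$. Taking traces gives $\lambda_0\le(100-s)/2$, so $\lambda_0>s$ forces $s\le33$.

The only unstable eigenvalue has an eigenvector with positive entries, so $\kappa_e=100$. The SGCF with $k=1$ therefore tolerates a fixed set of $49$ compromised agents. No filter tolerates $50$.

**Size of the error.** Our proof gives a very large constant $K$. Some exponential growth is unavoidable. Place the agents of the first example on a path, and let the state jump from $0$ to $\pm b$ at an arbitrarily late time. Let agents $1,\dots,s$ report the positive trajectory and agents $s+1,\dots,2s$ the negative one. Either sign is consistent with an $s$-attack.

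With one communication per step, agent $1$ still cannot determine the sign $2s-2$ steps later. Every filter thus errs by at least $a^{2s-2}b$ for one of the two signs.

## VI. Conclusions

For fixed sensor attacks on uniformly jointly connected networks with doubly stochastic weights, an anonymous, time-invariant filter with one consensus step achieves bounded error whenever a centralized estimator can. Geometric averaging removes the restriction on instability, and lifting to polynomials closes the gap to $2s$-sparse detectability. We have not determined the best error constant, the smallest message size when unstable eigenspaces have dimension above one, or the effect of finite-precision messages.

## References

[1] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," *IEEE Trans. Autom. Control*, 2018.

[2] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," *Automatica*, 2022.

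[3] X. He, X. Ren, H. Sandberg and K. H. Johansson, "Secure distributed filtering for unstable dynamics under compromised observations," *IEEE CDC*, 2019, arXiv:1903.07345.

[4] Y. Chen, S. Kar and J. M. F. Moura, "Resilient distributed estimation: Sensor attacks," *IEEE Trans. Autom. Control*, 2019.

[5] X. He, X. Ren, H. Sandberg and K. H. Johansson, "How to secure distributed filters under sensor attacks," *IEEE Trans. Autom. Control*, 2022, arXiv:2004.05409.

[6] L. An and G.-H. Yang, "Distributed secure state estimation for cyber-physical systems under sensor attacks," *Automatica*, 2019.

[7] J. G. Lee, J. Kim and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," *IEEE Trans. Autom. Control*, 2020.

[8] Y. Mao and P. Tabuada, "Decentralized secure state-tracking in multi-agent systems," arXiv:2109.08264.

[9] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, 2019.

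[10] R. Zhao, G. Yang, J. Fleming and B. Chen, "Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework," arXiv:2603.20144.

[11] M. Calvo and J. M. Oller, "A distance between multivariate normal distributions based in an embedding into the Siegel group," *J. Multivariate Anal.*, 1990.

[12] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, 1993.

[13] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.*, vol. 338, 2003.

[14] A. Bellachehab and J. Jakubowicz, "Random pairwise gossip on CAT(0) metric spaces," *IEEE CDC*, 2014.

[15] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[16] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," *FOCS*, 2019.

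[17] M. Green, "Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann," *Lecture Notes in Math.*, vol. 1389, 1989.

[18] J. Bennett, A. Carbery, M. Christ and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[19] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.

[20] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, 1980.

[21] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.
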